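# A SHORT PROOF OF THE RATES OF CONVERGENCE OF NONPARAMETRIC QUASI-MAXIMUM LIKELIHOOD ESTIMATORS FOR GAUSSIAN LOCALLY STATIONARY PROCESSES

Claude

*Autonomous unpublished manuscript*

Dahlhaus and Polonik obtained rates of convergence for sieve and global Whittle-type estimators of a time-varying spectral density. We give a short, self-contained proof of their theorem. Both parts follow from one risk inequality, which comes from applying Jensen's inequality on a single net. No tail inequalities, exceptional sets or peeling are needed.

The argument also gives more than the original statement. The rates hold in mean square, and the global rate improves by a power of $n$ for every entropy exponent $\gamma\in(0,2)$ other than $\gamma=1$.

## 1. Introduction.

The second-order structure of a locally stationary time series [4] is described by a spectral density $f(u,\lambda)$ which depends on rescaled time $u$ as well as on frequency $\lambda$. An autoregression with time-dependent coefficients is the standard example. One way to estimate $f$ is to optimize the generalized Whittle likelihood of [5] over a class of candidate densities. The main result of Dahlhaus and Polonik [6], their Theorem 2.6, bounds the error of this estimator in terms of the metric entropy of the class.

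The proof in [6] starts from two tail inequalities for the empirical spectral process. These lead to two maximal inequalities, one for sieves and one for large classes. Each holds outside an exceptional set and under several side conditions, and the second requires chaining along adaptively chosen scales. Both are then applied shell by shell in a peeling argument. The bias bound is imported from [7]. We know of no other proof of the theorem. The closest related result is a risk bound for model selection among sieves by Van Bellegem and Dahlhaus [13], in the tradition of [2, 3].

Here we work with expectations throughout. We subtract part of the curvature of the likelihood from the noise before taking a maximum over a net, so that no localization is required. This is the offset method of Liang, Rakhlin and Sridharan [11]; see also [9] for exponential moment bounds of a similar kind. The curvature is read off at midpoints, as in [1], which lets us treat correctly specified and misspecified models together. It then remains to bound the cost of rounding to the net. For sieves this takes only the Cauchy–Schwarz inequality. For large classes we either halve the radius repeatedly or threshold a Haar expansion of the pre-periodogram. Thresholding is borrowed from wavelet estimation [8, 12], but serves here only as a tool of proof.

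From [6] we retain the representation by Gaussian quadratic forms, the averaging over time cells and the elementary discretization bounds. All of these, as well as the bias bound, are proved below.

Section 2 describes the setting and states the risk inequality and the main result. Section 3 states two lemmas on the empirical spectral process. The proofs are in Section 4, and the Appendix deals with bias and discretization.

## 2. Basic ideas and the main result.

### 2.1. Locally stationary processes.

Write $V(h)$ for the total variation of a function $h$. Fix $K,\kappa>0$, and put $w_j=K$ for $|j|\le1$ and $w_j=K/(|j|\log^{1+\kappa}|j|)$ otherwise. We only use that $\sum_jw_j$ and $\sup_j|j|w_j$ are finite. Throughout, $n\ge2$, and $C$ denotes constants depending only on $K$ and $\kappa$ unless stated otherwise.

DEFINITION 2.1. A *Gaussian locally stationary process* is a sequence of Gaussian vectors $X=(X_{1,n},\dots,X_{n,n})'$ of the form

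$$X_{t,n}=\sum_{j\in\mathbf Z}a_{t,n}(j)\varepsilon_{t-j},\qquad |a_{t,n}(j)|\le w_j. \tag{1}$$

Here the $\varepsilon_t$ are uncorrelated with mean 0 and variance 1, and there are real functions $a(\cdot,j)$ on $(0,1]$ such that, for all $j$,

$$\sup_u|a(u,j)|\le w_j,\qquad V(a(\cdot,j))\le w_j,\qquad\sum_{t=1}^n\Big|a_{t,n}(j)-a\Big(\frac tn,j\Big)\Big|\le K. \tag{2}$$

The *time-varying spectral density* is $f(u,\lambda)=\frac1{2\pi}|\sum_ja(u,j)e^{-i\lambda j}|^2$.

We abbreviate $X_t=X_{t,n}$ and set $X_t=0$ and $a_{t,n}(j)=0$ for $t\notin\{1,\dots,n\}$. Then

$$\mathrm EX_sX_r=\sum_ja_{s,n}(j+s-r)\,a_{r,n}(j). \tag{3}$$

Let $\Sigma$ be the covariance matrix of $X$ and $B=\max\{1,(\sum_jw_j)^2\}$. The spectral norm of a symmetric matrix is at most its largest absolute row sum, so (3) and the definition of $f$ give

$$\|\Sigma\|_{\rm spec}\le B,\qquad f\le B. \tag{4}$$

### 2.2. The estimator.

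Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L_2((0,1]\times[-\pi,\pi])$, and let $\iint$ denote integration over this rectangle. The norm is called $\rho_2$ in [6]. For real $\phi$ define

$$\hat\phi(u,k)=\int_{-\pi}^\pi\phi(u,\lambda)e^{i\lambda k}d\lambda,\qquad\rho_\infty(\phi)=\sum_k\sup_u|\hat\phi(u,k)|,\qquad v_\Sigma(\phi)=\sum_kV(\hat\phi(\cdot,k)).$$

With a time $u\in(0,1]$ and a lag $k\in\mathbf Z$ we always associate the indices

$$t=\lceil nu\rceil,\qquad s=t+\lceil k/2\rceil,\qquad r=t-\lfloor k/2\rfloor.$$

The map $(t,k)\mapsto(s,r)$ is a bijection of $\mathbf Z^2$, with inverse $t=\lfloor(s+r)/2\rfloor$, $k=s-r$. We regard the pre-periodogram of [12] as a step function of $u$:

$$J(u,\lambda)=\frac1{2\pi}\sum_kX_sX_r\,e^{-i\lambda k}. \tag{5}$$

Replacing $k$ by $-k$ interchanges $s$ and $r$. Hence $J(u,\cdot)$ is a real cosine polynomial of degree less than $n$.

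Put $\phi^\circ(u,\lambda)=\phi(t/n,\lambda)$ and, for positive $\phi$,

$$\Lambda_n(\phi)=\iint(\phi^\circ J-\log\phi^\circ),\qquad\Lambda(\phi)=\iint(\phi f-\log\phi). \tag{6}$$

The contrast of [6] and its limit are $\mathcal L_n(g)=\Lambda_n(1/g)/(4\pi)$ and $\mathcal L(g)=\Lambda(1/g)/(4\pi)$. Given classes $\mathcal F_n$ and $\mathcal F$ of positive functions, let

$$\widehat f_n=\operatorname*{argmin}_{g\in\mathcal F_n}\mathcal L_n(g),\qquad f_{\mathcal F}=\operatorname*{argmin}_{g\in\mathcal F}\mathcal L(g),\qquad\mathcal F_n^*=\{1/g:g\in\mathcal F_n\},$$

and define $f_{\mathcal F_n}$ and $\mathcal F^*$ likewise. As in [6], all random quantities are taken to be measurable.

ASSUMPTION 2.2. (a) The estimator $\widehat f_n$ exists, and $f_{\mathcal F}$ exists and is unique.

(b) There are finite constants $0<M_*\le1\le M^*$, $\rho_\infty$ and $v_\Sigma$, possibly depending on $n$, such that every $\phi\in\mathcal F_n^*$ satisfies

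$$M_*\le\phi\le M^*,\qquad\rho_\infty(\phi)\le\rho_\infty,\qquad v_\Sigma(\phi)\le v_\Sigma.$$

(c) Either $f\in\mathcal F$, or each $\mathcal F_n^*$ is convex and $f_{\mathcal F_n}$ exists.

Conditions (a) and (b) are contained in Assumption 2.4 of [6], and (c) lists the two cases covered by Theorem 2.6 there. Since $yf-\log y$ is smallest at $y=1/f$, we have $f_{\mathcal F}=f$ whenever $f\in\mathcal F$. Set

$$c_n=\max\{\rho_\infty,v_\Sigma,(M^*)^2\},\qquad d_n=\begin{cases}\inf_{g\in\mathcal F_n}\|1/f_{\mathcal F}-1/g\|,&f\in\mathcal F,\\[2pt] \|1/f_{\mathcal F}-1/f_{\mathcal F_n}\|,&f\notin\mathcal F.\end{cases}$$

The two values of $d_n$ are the quantities $a_n$ and $b_n$ of [6].

### 2.3. Asymptotic properties of the estimator.

The noise in the problem is the random linear functional

$$Z(\phi)=\langle\phi,J-\mathrm EJ\rangle.$$

Indeed, Lemma A.1 shows that $\Lambda_n=\Lambda+Z$ up to a negligible remainder. Against the noise stands the curvature of $\Lambda$. For $\phi,\psi\in\mathcal F_n^*$,

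$$\Lambda(\phi)+\Lambda(\psi)-2\Lambda\Big(\frac{\phi+\psi}2\Big)=-\iint\log\Big\{1-\Big(\frac{\phi-\psi}{\phi+\psi}\Big)^2\Big\}\ge\frac{\|\phi-\psi\|^2}{4(M^*)^2}. \tag{7}$$

We compare the two on a net. For $\eta>0$, let $\mathcal N_\eta\subset\mathcal F_n^*$ be a smallest set such that each $\phi\in\mathcal F_n^*$ has some $\phi_\eta\in\mathcal N_\eta$ with $\|\phi_\eta-\phi\|<\eta$, and fix the maps $\phi\mapsto\phi_\eta$. We suppose that these sets are finite, as they are under either entropy condition below. The metric entropy and the cost of rounding are

$$H(\eta)=\log\#\mathcal N_\eta,\qquad\omega(\eta)=\mathrm E\sup_{\phi\in\mathcal F_n^*}Z(\phi_\eta-\phi)\ \ge0.$$

PROPOSITION 2.3 (Risk inequality). *For a Gaussian locally stationary process, Assumption 2.2 implies that, for every $\eta>0$,*

$$\mathrm E\Big\|\frac1{\widehat f_n}-\frac1{f_{\mathcal F}}\Big\|^2\le C\,\frac{(M^*)^2}{M_*}\Big\{d_n^2+\eta^2+\omega(\eta)+c_n\frac{H(\eta)+\log n}n\Big\}. \tag{8}$$

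The main result follows by choosing $\eta$.

THEOREM 2.4 (Rates of convergence). *Consider a Gaussian locally stationary process, and let Assumption 2.2 hold.*

Part I (Sieve estimation). *If $H(\eta)\le Ak_n\log(n/\eta)$ for $0<\eta\le1$, where $k_n\ge1$, then*

$$\mathrm E\Big\|\frac1{\widehat f_n}-\frac1{f_{\mathcal F}}\Big\|^2\le C\,\frac{(M^*)^2}{M_*}\Big(\frac{c_nk_n\log n}n+d_n^2\Big), \tag{9}$$

*with $C$ depending also on $A$.*

Part II (Global estimation). *If $\mathcal F_n=\mathcal F$ for all $n$ and $H(\eta)\le A\eta^{-\gamma}$ for all $\eta>0$, then*

$$\mathrm E\Big\|\frac1{\widehat f_n}-\frac1{f_{\mathcal F}}\Big\|^2\le\begin{cases}C\,n^{-1+\gamma/2},&0<\gamma<1,\\[2pt] C\,n^{-1/2}\{1+(\gamma-1)\log n\},&1\le\gamma<2,\end{cases} \tag{10}$$

*with $C$ depending also on $A$, $\gamma$ and the bounds in Assumption 2.2(b) for the fixed class $\mathcal F^*$.*

COROLLARY 2.5 (Theorem 2.6 of [6]). *We have $\|1/\widehat f_n-1/f_{\mathcal F}\|=O_P(\delta_n)$, where in Part I*

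$$\delta_n=\frac{M^*}{M_*}\max\Big(\sqrt{\frac{c_nk_n\log n}n},\,d_n\Big),$$

*and in Part II*

$$\delta_n=\begin{cases}n^{-\frac1{2(\gamma+1)}},&0<\gamma<1,\\[2pt] n^{-\frac{2-\gamma}{4\gamma}}(\log n)^{\frac{\gamma-1}{2\gamma}},&1\le\gamma<2.\end{cases}$$

### 2.4. Discussion.

The exponent $\gamma=1$, which belongs to classes of monotone functions, needs particular care because the stated rate $n^{-1/4}$ carries no logarithm. In [6], the maximal inequality is applied at a level of order $\sqrt n\delta_n^2$, which is then bounded. Condition (48) of that paper requires this level to exceed an entropy integral of order $\log n$. The printed argument therefore appears to give only $n^{-1/4}\sqrt{\log n}$ at this exponent. Lemma 3.2(iii) below yields the rate as stated.

The bounds in (10) still fall short of $n^{-2/(2+\gamma)}$, the squared rate familiar from independent data. Whether the global estimator attains that rate is asked in [6, 7], and we do not settle it.

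## 3. The time-varying empirical spectral process.

The process $\sqrt nZ$ is the centered empirical spectral process, with its index function averaged over time cells. It appears as $\tilde E_n^*$ in (71) of [6]. The following bound on its Laplace transform is of a standard type (cf. [10]).

LEMMA 3.1. *For real $\phi\in L_2$ and $\theta\in\mathbf R$,*

$$\mathrm Ee^{\theta Z(\phi)}\le\exp\Big(\frac{2B^2\theta^2\|\phi\|^2}n\Big)\qquad\text{if}\quad4B|\theta|\min\Big\{\frac{\rho_\infty(\phi)}n,\frac{\|\phi\|}{\sqrt n}\Big\}\le1. \tag{11}$$

*In particular,*

$$\mathrm E\exp\Big(\pm\frac{\sqrt n\,Z(\phi)}{4B\sigma}\Big)\le e^{1/8}\qquad\text{if}\quad\|\phi\|\le\sigma. \tag{12}$$

The next lemma bounds the cost of rounding. Its three parts correspond to sieves, to $\gamma<1$ and to $\gamma\ge1$.

LEMMA 3.2. *Under Assumption 2.2(b):*

(i) $\omega(\eta)\le C\sqrt n\,\eta$;

(ii) $\omega(\eta)\le\omega(\eta/2)+Cn^{-1/2}\eta\,\{1+H(\eta/2)\}$;

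(iii) $\omega(\eta)\le Cc_nn^{-1/2}\{1+\log(n\eta^2)\}$ *for* $\eta\ge n^{-1/2}$.

## 4. Proofs.

We use one elementary fact about maxima. If $\theta>0$ and $\mathrm Ee^{\theta Y_i}\le e^b$ for $i=1,\dots,N$, then Jensen's inequality gives

$$\mathrm E\max_iY_i\le\frac1\theta\log\sum_i\mathrm Ee^{\theta Y_i}\le\frac{b+\log N}\theta. \tag{13}$$

PROOF OF PROPOSITION 2.3. We first choose a nonrandom $\psi\in\mathcal F_n^*$ and $\Delta\ge0$ with

$$\Lambda(\psi)\le\Lambda\Big(\frac{\phi+\psi}2\Big)+\Delta\qquad\text{for all }\phi\in\mathcal F_n^*. \tag{14}$$

If $f\notin\mathcal F$, convexity allows $\psi=1/f_{\mathcal F_n}$ and $\Delta=0$. If $f\in\mathcal F$, any $\psi\in\mathcal F_n^*$ will do, with $\Delta=(B/M_*)\|\psi-1/f\|^2$. To see this, put $x=\psi f$. For every $y>0$,

$$(\psi f-\log\psi)-(yf-\log y)\le x-1-\log x\le\frac{(x-1)^2}x=\frac f\psi\Big(\psi-\frac1f\Big)^2,$$

and we integrate with $y=(\phi+\psi)/2$.

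Let $q=1/(4M^*)^2$ and

$$T=\max_{\chi\in\mathcal N_\eta}\{Z(\psi-\chi)-q\|\psi-\chi\|^2\}.$$

Since $\rho_\infty(\psi-\chi)\le2c_n$, we may apply (11) to $\psi-\chi$ with $\theta=n/(32B^2c_n)$. For this value, $2B^2\theta/n=1/(16c_n)\le q$. Each variable $Y$ in the maximum thus satisfies $\mathrm Ee^{\theta Y}\le1$, and (13) gives

$$\mathrm ET\le32B^2c_nH(\eta)/n. \tag{15}$$

Now take $\phi=1/\widehat f_n$ and let $R=\sup_{\mathcal F_n^*}|\Lambda_n-\Lambda-Z|$. Using (7) and (14), then $\Lambda_n(\phi)\le\Lambda_n(\psi)$, and then the definition of $T$, we obtain

$$\begin{aligned}4q\|\phi-\psi\|^2-2\Delta&\le\Lambda(\phi)-\Lambda(\psi)\\&\le Z(\psi-\phi_\eta)+Z(\phi_\eta-\phi)+2R\\&\le T+2q\|\phi-\psi\|^2+2q\eta^2+Z(\phi_\eta-\phi)+2R.\end{aligned}$$

Rearrange and take expectations:

$$\mathrm E\|\phi-\psi\|^2\le\eta^2+8(M^*)^2\{2\Delta+\mathrm ET+\omega(\eta)+2\mathrm ER\}.$$

Insert (15) and Lemma A.1, and use $\|\phi-1/f_{\mathcal F}\|^2\le2\|\phi-\psi\|^2+2\|\psi-1/f_{\mathcal F}\|^2$. This gives (8), after taking the infimum over $\psi$ when $f\in\mathcal F$. $\square$

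PROOF OF THEOREM 2.4. In Part I take $\eta=n^{-3/2}$. Then $H(\eta)\le\frac52Ak_n\log n$, and $\omega(\eta)\le C/n$ by Lemma 3.2(i). Hence (8) gives (9).

In Part II we have $d_n=0$, and $c_n$, $M_*$, $M^*$ do not depend on $n$. For $\gamma<1$ take $\eta=n^{-1/2}$. Iterate Lemma 3.2(ii), noting that $\omega(2^{-j}\eta)\to0$ by (i):

$$\omega(\eta)\le Cn^{-1/2}\sum_{j\ge0}(2^{-j}\eta)^{1-\gamma}\le Cn^{-1+\gamma/2}.$$

Also $H(\eta)/n\le An^{-1+\gamma/2}$, and the remaining terms of (8) are of smaller order.

For $1\le\gamma<2$ take $\eta=n^{-1/(2\gamma)}\ge n^{-1/2}$. Then $\eta^2\le n^{-1/2}$, $H(\eta)/n\le An^{-1/2}$ and $\log(n\eta^2)\le(\gamma-1)\log n$. Lemma 3.2(iii) and (8) give (10). $\square$

PROOF OF COROLLARY 2.5. By Markov's inequality it suffices that (9) and (10) are $O(\delta_n^2)$. For (9) this follows from $M_*\le1$. For (10), we have $1-\gamma/2>1/(1+\gamma)$ if $0<\gamma<1$, and $1/2>(2-\gamma)/(2\gamma)$ if $\gamma>1$. At $\gamma=1$ the bound is $Cn^{-1/2}=C\delta_n^2$. $\square$

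PROOF OF LEMMA 3.1. By (5), $\langle\phi,J\rangle=X'UX$ for the real symmetric $n\times n$ matrix

$$U_{sr}=\frac1{2\pi}\int_{(t-1)/n}^{t/n}\operatorname{Re}\hat\phi(u,s-r)\,du,\qquad t=\lfloor(s+r)/2\rfloor.$$

Its absolute row sums are at most $\rho_\infty(\phi)/n$. By the Cauchy–Schwarz inequality and Parseval's identity,

$$\sum_{s,r}U_{sr}^2\le\frac1{4\pi^2n}\sum_k\int_0^1|\hat\phi(u,k)|^2du\le\frac{\|\phi\|^2}n.$$

In view of (4), the eigenvalues $\mu_i$ of $\Sigma^{1/2}U\Sigma^{1/2}$ therefore satisfy

$$\max_i|\mu_i|\le B\rho_\infty(\phi)/n,\qquad\sum_i\mu_i^2\le B^2\|\phi\|^2/n.$$

In particular, the condition in (11) implies $|\theta\mu_i|\le1/4$ for all $i$. The variable $Z(\phi)$ is distributed as $\sum_i\mu_i(G_i^2-1)$ with independent standard normal $G_i$, and

$$\log\mathrm Ee^{x(G_i^2-1)}=-x-\tfrac12\log(1-2x)\le2x^2\qquad\text{for }|x|\le\tfrac14.$$

Summing over $i$ with $x=\theta\mu_i$ proves (11). The choice $\theta=\pm\sqrt n/(4B\sigma)$ gives (12). $\square$

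PROOF OF LEMMA 3.2. (i) Parseval's identity and (5) give $\|J\|=(2\pi n)^{-1/2}\sum_tX_t^2$. Hence

$$\omega(\eta)\le\eta\,\mathrm E\|J-\mathrm EJ\|\le2\eta\,\mathrm E\|J\|\le2B\sqrt n\,\eta.$$

(ii) Write $Z(\phi_\eta-\phi)=Z(\phi_{\eta/2}-\phi)+Z(\phi_\eta-\phi_{\eta/2})$. There are at most $e^{2H(\eta/2)}$ differences $\phi_\eta-\phi_{\eta/2}$, each of norm at most $2\eta$. Apply (12) and (13) to them.

(iii) For a dyadic interval $I\subset(0,1]$ with halves $I^-$ and $I^+$, let $h_I=|I|^{-1/2}(\mathbf 1_{I^-}-\mathbf 1_{I^+})$ be the Haar function. For $l\ge0$, let $\mathcal B_l$ consist of the functions $h_I(u)\cos k\lambda$ with $|I|=2^{-l}$ and $0\le k<n$, normalized in $L_2$. Add the normalized functions $\cos k\lambda$, $0\le k<n$, to $\mathcal B_0$. Then $\#\mathcal B_l\le2^{l+1}n$, and $\bigcup_l\mathcal B_l$ is an orthonormal system whose closed span contains $J-\mathrm EJ$.

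For a function $g$ of bounded variation,

$$\Big|\int h_Ig\Big|=|I|^{-1/2}\Big|\int_{I^-}\{g(u)-g(u+|I|/2)\}\,du\Big|\le|I|^{1/2}\,V(g|_I).$$

Let $\chi=\phi_\eta-\phi$. Apply this to $g=\hat\chi(\cdot,k)$ and sum over $I$ and $k$. The added functions in $\mathcal B_0$ contribute at most $\rho_\infty(\chi)$, so

$$\sum_{\xi\in\mathcal B_l}|\langle\chi,\xi\rangle|\le2^{-l/2}\{v_\Sigma(\chi)+\rho_\infty(\chi)\}\le4c_n2^{-l/2}. \tag{16}$$

Put $\tau=\log(n\eta^2)\ge0$. For $\xi\in\mathcal B_l$, let $z_\xi=\sqrt n|Z(\xi)|/(4B)$, and let $y_\xi=(z_\xi-\tau-l)_+$ be its excess over the threshold $\tau+l$. By (12), $\mathrm Ee^{z_\xi}\le3$. Since $x_+^2\le2e^x$, we get $\mathrm Ey_\xi^2\le6e^{-\tau-l}$. Thus $S=(\sum_\xi y_\xi^2)^{1/2}$ satisfies

$$\mathrm ES^2\le12\,ne^{-\tau}\sum_{l\ge0}(2/e)^l\le C\eta^{-2}.$$

Now expand $Z(\chi)=\sum_\xi\langle\chi,\xi\rangle Z(\xi)$. Use (16) for the thresholds, and the Cauchy–Schwarz and Bessel inequalities for the excesses:

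$$\frac{\sqrt n}{4B}|Z(\chi)|\le\sum_{l\ge0}\sum_{\xi\in\mathcal B_l}|\langle\chi,\xi\rangle|(\tau+l+y_\xi)\le4c_n\sum_{l\ge0}(\tau+l)2^{-l/2}+\eta S.$$

The right-hand side does not depend on $\phi$, and its expectation is at most $Cc_n(1+\tau)$. $\square$

## APPENDIX: AUXILIARY RESULTS

LEMMA A.1. *Under Assumption 2.2(b),*

$$\mathrm E\sup_{\phi\in\mathcal F_n^*}|\Lambda_n(\phi)-\Lambda(\phi)-Z(\phi)|\le C\,\frac{c_n\log n}{M_*\,n}.$$

PROOF. By (6),

$$\Lambda_n(\phi)-\Lambda(\phi)-Z(\phi)=\iint(\log\phi-\log\phi^\circ)+\langle\phi^\circ-\phi,J\rangle+\langle\phi,\mathrm EJ-f\rangle. \tag{17}$$

Recall that $t=\lceil nu\rceil$. For a function $h$ of bounded variation on $\mathbf R$ and an integer $m$,

$$\int_0^1\Big|h\Big(\frac{t+m}n\Big)-h(u)\Big|\,du\le\frac{(|m|+1)V(h)}n, \tag{18}$$

because rounding $u$ to $t/n$, and each further shift by $1/n$, costs at most $V(h)/n$. For $m=0$ only the variation on $(0,1]$ enters, and therefore

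$$\sum_k\int_0^1|\hat\phi(t/n,k)-\hat\phi(u,k)|\,du\le\frac{v_\Sigma}n. \tag{19}$$

By (19) and Fourier inversion, $\iint|\phi^\circ-\phi|\le v_\Sigma/n$. The first term of (17) is thus at most $v_\Sigma/(M_*n)$ in absolute value.

By (19) and (5), the second term is at most $(v_\Sigma/n)\max_tX_t^2$ in absolute value. Since $\mathrm Ee^{X_t^2/(4B)}\le\sqrt2$, inequality (13) gives $\mathrm E\max_tX_t^2\le C\log n$.

By Parseval's identity, the third term is at most $\rho_\infty\sup_kD_k$ in absolute value, where

$$D_k=\int_0^1|\mathrm EX_sX_r-c(u,k)|\,du,\qquad c(u,k)=\int_{-\pi}^\pi f(u,\lambda)e^{i\lambda k}d\lambda=\sum_ja(u,j+k)a(u,j).$$

It remains to show that $D_k\le C/n$. By (3), the integrand of $D_k$ is at most

$$\sum_j\big\{w_j|a_{s,n}(j+k)-a(u,j+k)|+w_{j+k}|a_{r,n}(j)-a(u,j)|\big\}.$$

Extend $a(\cdot,j)$ by zero outside $(0,1]$, so that its variation on $\mathbf R$ is at most $3w_j$. For $|m|\le|k|$, (2) and (18) give

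$$\int_0^1|a_{t+m,n}(j)-a(u,j)|\,du\le\frac{K+3(|k|+1)w_j}n.$$

Applying this with $m=\lceil k/2\rceil$ and $m=-\lfloor k/2\rfloor$, we find

$$nD_k\le2K\sum_jw_j+6(|k|+1)\sum_jw_jw_{j+k}.$$

The right-hand side is bounded uniformly in $k$, because $|k|\le|j|+|j+k|$ and both $\sup_j|j|w_j$ and $\sum_jw_j$ are finite. $\square$
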